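\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\En}{\mathrm{En}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Jopt}{J_{\min}}
\newcommand{\Sopt}{S_{J_{\min}}}
\newcommand{\SK}{S_{K^{\uparrow}}}

\title{\LARGE\bf Nearly Least-Intrusive Supervision of Conflict-Free Agent Workflows: Polynomial-Time Synthesis for Pairwise Softmax Proposers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supervisor that refuses a tool call of a large language model (LLM) agent pays for the refusal with another inference call. Gu and Zhu computed the safe supervisor that minimizes this cost on the reachability graph of a Petri net, and gave a closed form for two concurrent actions. With $n$ concurrent actions, the graph has up to $2^n$ markings. We treat $n$ controllable, conflict-free actions under an arbitrary precedence order, and count inference calls. The proposer model is a softmax with fixed weights on the enabled actions, whose normalizer accounts for premature requests. If the normalizer is a nonnegative sum of terms ``$v$ is pending'' and ``$u$ is done while $v$ is pending'', we synthesize in polynomial time a supervisor with $n$ timers whose expected cost is within $O(\log^2 n)$ of the optimum, whatever the weights. For every submodular normalizer, at most $n-1$ monitor places, found in randomized polynomial time, achieve $O(W\log n)$, where $W$ is the largest ratio of two weights. Both bounds also hold for every history-dependent agent whose expected waits for enabled actions are no longer than modeled, even if it sees what the supervisor admits. We show that the stationary agent is the worst of these agents in the minimax sense. Without submodularity, approximation within any polynomial factor is NP-hard.
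\end{abstract}

\section{Introduction}\label{sec:intro}

Agent workflows often contain many steps that may run in any order. Consider an agent that releases fifty services, each of which must be tested and scanned. Whenever a service has passed its tests but has not been scanned, the agent is tempted to request its deployment. An execution harness refuses such a request, so no harm is done, but the request wastes an inference call. The harness can remove the temptation by holding back some tests. In doing so, however, it refuses legitimate proposals, which wastes calls as well.

Gu and Zhu~\cite{gu} formalized this trade-off as the \emph{replanning closed loop} of a Petri net. They showed that the maximally permissive safe supervisor can be arbitrarily more costly, or \emph{intrusive}, than a stricter one. They also showed that a least-intrusive supervisor is a threshold rule on the optimal cost-to-go. For two concurrent actions, under regularity conditions, this rule amounts to at most one monitor place.

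Two obstacles separate these results from the workflow above, and both are left to future work in~\cite{gu}. The first is size. The threshold rule is computed on the reachability graph, which here has at least $2^{100}$ markings. The second is that the agent is assumed to draw each proposal from a distribution that depends only on the marking, and not to see what the supervisor admits. An LLM remembers its refusals, and a harness may well tell it what is allowed.

In this paper, we address both obstacles for pure concurrency, i.e., for $n$ controllable actions that each fire once and are constrained by an arbitrary partial order. The proposer model gives each enabled action a fixed softmax weight, and premature requests enter through the normalizer. We make three contributions.

First, for submodular normalizers, we prove a \textbf{minimax theorem} for adaptive agents. We call an agent $\kappa$-responsive if, after any history, its expected wait before proposing an enabled action is at most $\kappa$ times the modeled wait. Against every such agent, the threshold rule costs at most $\kappa$ times the stationary optimum, and no supervisor guarantees less (Theorem~\ref{thm:minimax}).

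Second, for the same normalizers, we show that \textbf{at most $n-1$ monitor places} come within a factor $O(W\log n)$ of this value, where $W$ is the largest ratio of two weights (Theorem~\ref{thm:layers}). These places divide the actions into layers and are found in randomized polynomial time. No layering achieves a polylogarithmic factor for all weights (Section~\ref{sec:example}).

Third, as the main result, we give \textbf{polynomial-time synthesis for arbitrary weights}. For pairwise normalizers, a linear program and a shortest-path computation yield a supervisor with one timer per action. Its expected cost is within $O(\log^2 n)$ of the minimax value (Theorem~\ref{thm:main}). This factor depends on neither the partial order, the weights, nor the strength of the temptations. The result extends to nets in which such concurrent blocks are joined by an explicitly given skeleton with choices, cycles and uncontrollable outcomes. It also gives the same factor for project networks with exponential durations and holding costs.

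Some restriction on the proposer is needed, since without submodularity no polynomial factor is attainable unless $\mathrm{NP}=\mathrm{RP}$ (Proposition~\ref{prop:hard}). We do not treat conflicts or uncontrollable transitions inside a block. The constants are large, and we have not tried to optimize them.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} sets up the model. Section~\ref{sec:structure} proves the first two results, and Section~\ref{sec:synth} the third. Section~\ref{sec:example} returns to the release agent, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

\textbf{Supervision of agents.} We take from~\cite{gu} the replanning loop, its cost and the threshold rule, and from~\cite{giua} the notion of a monitor place. Our results are approximate counterparts, for $n$ actions, of Proposition~2 and Corollary~1 of~\cite{gu}. A softmax over the enabled actions of a partial order is used in~\cite{li} to infer workflows from agent traces.

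\textbf{Stochastic project scheduling.} After a change of clock, our stationary problem is a controlled project network with exponential durations~\cite{kulkarni}. Submodular value functions and monotone policies are classical in such models~\cite{weber,glasserman}, and Lemma~\ref{lem:sub} is an instance of that technique. Hermans and Leus~\cite{hermans} showed that preemption is unnecessary for the net present value, and gave an exact algorithm. For the makespan of an uncontrolled network, exponential durations are known to be the worst among independent durations whose mean residual life never exceeds their mean~\cite{kamburowski}. Theorem~\ref{thm:minimax} is a statement of this kind for an optimally controlled network, with dependent durations and a cost that can reward delay.

Linear programs over expected completion times go back at least to~\cite{mohring}. Polylogarithmic guarantees are known for the makespan of special precedence orders on unreliable machines~\cite{lin}. These objectives never penalize an early completion, while ours does. Assembly networks with random durations and holding costs have been treated by a decomposition that is evaluated numerically~\cite{axsater}. We know of no earlier polynomial-time polylogarithmic guarantee for holding costs on arbitrary networks, measured against the best adaptive policy.

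\textbf{Temporal networks and metric rounding.} Our table of deadlines adapts the propagation rules for dynamic controllability of temporal networks~\cite{mmv,morris}. Those rules test given bounds, whereas choosing bounds of least linear cost is NP-hard~\cite{wah} and has been approached by mathematical programming and search~\cite{wah,cui}. The new step here is Lemma~\ref{lem:walk}, by which every solution of our linear program survives the propagation after scaling by $O(\log n)$. Its count by scales resembles the analysis of the nearest-neighbor tour~\cite{rsl}, and the program is in the spirit of spreading metrics~\cite{rao}.

\section{Preliminaries}\label{sec:pre}

A \emph{block} is a partially ordered set $(V,\prec)$ of $n$ actions. Its Petri net has a controllable transition for each $v\in V$, with an initially marked input place of its own, and an initially empty place from $u$ to $v$ whenever $u\prec v$. We identify a reachable marking with the set $A$ of actions that have fired. The markings are thus the down-closed subsets of $V$, and they are closed under union and intersection. The actions outside $A$ are \emph{pending}, and the minimal ones form the enabled set $\En(A)$. We write $A+v$ for $A\cup\{v\}$ and $x^+$ for $\max\{x,0\}$.

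The initial marking is $\emptyset$, the terminal marking is $V$, and no marking is forbidden. Hence the maximally permissive supervisor $\SK$ admits all of $\En(A)$. Every supervisor is safe, since the net itself rejects a premature request.

\begin{definition}\label{def:model}
A \emph{softmax model} consists of weights $w_v>0$ and a \emph{normalizer} $Z$ on the markings, with $Z(V)=0$ and $Z(A)\ge\sum_{v\in\En(A)}w_v$. It assigns the probability
\[
\pi(v\mid A)=w_v/Z(A)
\]
to each $v\in\En(A)$, and the remaining probability to invalid or non-enabled proposals. The model is \emph{submodular} if $Z(A)+Z(B)\ge Z(A\cup B)+Z(A\cap B)$ for all markings $A,B$. It is \emph{pairwise} if
\begin{equation}\label{eq:pair}
Z(A)=\sum_{u\in A\cup\{0\}}\ \sum_{v\in V\setminus A}h_{uv},\qquad h_{uv}\ge0,
\end{equation}
where $0\notin V$ stands for the start of the block.
\end{definition}

Each term of Eq.~\eqref{eq:pair} is submodular, so pairwise models are submodular. The coefficient $h_{uv}$ is the weight of the proposals provoked while $u$ is done and $v$ is not. It may be positive whether or not $u\prec v$. In particular, a model is pairwise if every mark in the net contributes a fixed nonnegative weight to $Z$. All data are rational. We write $m_v=1/w_v$ and $W=w_{\max}/w_{\min}$.

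In the replanning loop, let $A_k$ be the marking before call $k$. The supervisor, which may have memory, chooses a \emph{pattern} $\gamma_k\subseteq\En(A_k)$. Let $H_k$ be the history up to and including this choice. The agent then makes a proposal, which fires if it lies in $\gamma_k$ and is refused otherwise. The cost $N$ is the number of calls until $V$ is reached. An \emph{agent} is any rule that gives the law of the proposal as a function of $H_k$. The \emph{stationary agent} uses $\pi(\cdot\mid A_k)$.

Let $J(A)$ be the least expected cost from $A$ against the stationary agent, and let $\Jopt=J(\emptyset)$. The \emph{gain} of $v\in\En(A)$ is $g_v(A)=J(A)-J(A+v)$. On a block, Theorem~2 of~\cite{gu} states that $J$ is the unique solution of $J(V)=0$ and
\begin{equation}\label{eq:bellman}
\sum_{v\in\En(A)}w_v\,g_v(A)^+=Z(A),
\end{equation}
and that the \emph{threshold supervisor} $\Sopt$, which admits $v$ if and only if $g_v(A)\ge0$, attains $J$.

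\begin{remark}
In~\cite{gu}, an admitted call costs $c_a\in[0,1]$, and we have taken $c_a=1$. Since every finished run admits exactly $n$ calls, its cost for another $c_a$ lies between $c_aN$ and $N$. For $c_a>0$, our approximation factors therefore hold after division by $c_a$. We claim no such factor for $c_a=0$.
\end{remark}

\section{Submodular Models}\label{sec:structure}

This section shows that $\Sopt$ never withdraws a permission. We use this fact first to handle adaptive agents and then to replace $\Sopt$ by monitor places.

\begin{lemma}[adapted from~\cite{weber,glasserman}]\label{lem:sub}
In a submodular model, let $A\subseteq B$ be markings and $v\in\En(A)\setminus B$. Then $v\in\En(B)$ and $g_v(A)\le g_v(B)$.
\end{lemma}
\begin{proof}
For a function $f$ on the markings, let $f^v(A)$ be $\min\{f(A),f(A+v)\}$ if $v\in\En(A)$, and $f(A)$ otherwise. Suppose that $f$ is submodular. For any markings $A,B$, let $A',B'$ attain $f^v(A),f^v(B)$. The markings $A'\cup B'$ and $A'\cap B'$ arise from $A\cup B$ and $A\cap B$ by adding at most $v$. Hence
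\begin{align*}
f^v(A\cup B)+f^v(A\cap B)&\le f(A'\cup B')+f(A'\cap B')\\
&\le f^v(A)+f^v(B).
\end{align*}
Thus the monotone map $f\mapsto(Z+\sum_vw_vf^v)/\sum_vw_v$ preserves submodularity. Its fixed-point equation is Eq.~\eqref{eq:bellman}. Its iterates from $f=0$ increase, vanish at $V$ and stay below $J$, so they converge to $J$. Therefore $J$ is submodular. Applying this to $A+v$ and $B$ gives the inequality, and $v\in\En(B)$ is immediate.
\end{proof}

\subsection{Adaptive agents}

For $v\in\En(A_j)$, let $j'\le\infty$ be the first call $k\ge j$ that proposes $v$. The \emph{wait} for $v$ from call $j$ is
\[
R_{v,j}=\sum_{k=j}^{j'}\pi(v\mid A_k).
\]
It measures elapsed calls by the number of proposals of $v$ that the model predicts for them. It is infinite if $v$ is never proposed.

\begin{definition}\label{def:resp}
Let $\kappa\ge1$. An agent is \emph{$\kappa$-responsive} if, under every supervisor, $\E[R_{v,j}\mid H_j]\le\kappa$ whenever $v\in\En(A_j)$. It is \emph{$\kappa$-fair} if all these waits are at most $\kappa$.
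\end{definition}

The agent that proposes each enabled $v$ with probability $\pi(v\mid A_k)/\kappa$ is $\kappa$-responsive, because $\E[R_{v,j}\mid H_j]/\kappa$ is then the conditional probability that $j'<\infty$. In particular, the stationary agent is $1$-responsive. However, Definition~\ref{def:resp} does not require the law of any single proposal to resemble $\pi$. For instance, if all weights are $1$ and $Z(A)\ge n$ for $A\ne V$, the deterministic agent that cycles through $V$ is $1$-fair.

\begin{theorem}[minimax supervisor]\label{thm:minimax}
In a submodular model, $\Sopt$ satisfies $\E N\le\kappa\Jopt$ against every $\kappa$-responsive agent, and $N\le\kappa\Jopt$ on every run of a $\kappa$-fair agent. Against the agent with probabilities $\pi/\kappa$, every supervisor has $\E N\ge\kappa\Jopt$.
\end{theorem}
\begin{proof}
By Eq.~\eqref{eq:bellman}, $\Sopt$ admits some action at every $A\ne V$. By Lemma~\ref{lem:sub}, an admitted action stays admitted until it fires. Hence the run of a responsive agent finishes almost surely.

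For $v\notin A_k$, let $x_{v,k}=g_v(A_k)^+$ if $v\in\En(A_k)$, and $x_{v,k}=0$ otherwise. Put $x_{v,0}=0$. Let $\Delta_{v,k}=x_{v,k}-x_{v,k-1}$ while $v\notin A_k$, and $\Delta_{v,k}=0$ afterwards. These increments are determined by $H_k$ and are nonnegative by Lemma~\ref{lem:sub}. Their sum over $k$ is the gain of $v$ when it fires. These gains telescope along the run, so
\[
\sum\nolimits_{v,j}\Delta_{v,j}=\Jopt .
\]
Next, Eq.~\eqref{eq:bellman} reads $\sum_{v\in\En(A_k)}\pi(v\mid A_k)x_{v,k}=1$. We sum this over all calls and substitute $x_{v,k}=\sum_{j\le k}\Delta_{v,j}$. If $\Delta_{v,j}>0$, then $v$ is admitted from call $j$ on and fires at its next proposal. Therefore
\[
N=\sum\nolimits_{v,j:\,\Delta_{v,j}>0}\Delta_{v,j}R_{v,j}.
\]
This gives the bound for fair agents. Conditioning each term on $H_j$ gives the bound for responsive agents.

Against the agent with probabilities $\pi/\kappa$, Eq.~\eqref{eq:bellman} shows that each call lowers $J(A_k)$ by at most $1/\kappa$ in conditional expectation, whatever the pattern. Hence $\Jopt\le\E N/\kappa$.
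\end{proof}

Thus $\kappa\Jopt$ is the minimax cost against $\kappa$-responsive agents, and it is the benchmark for the supervisors below. Their analysis uses the following bound on the largest of several waits.

\begin{lemma}\label{lem:wait}
Let the agent be $\kappa$-responsive. For each $v$ in some set of actions, let $j_v$ be a stopping time of $(H_k)$ at which $v$ is enabled. Then $Y=\max_vR_{v,j_v}$ satisfies $\E Y\le\kappa(1+\ln n)$ and $\E Y^2\le\kappa^2(2+\ln n)^2$.
\end{lemma}
\begin{proof}
Let $R=R_{v,j_v}$ and $\psi(t)=\E(R-t)^+$ for $t\ge0$. On the event $R>t$, let $k$ be the call at which the partial sums of $R$ first exceed $t$. This is a stopping time, since $\pi(v\mid A_k)$ is known before the proposal. Moreover, $R-t\le R_{v,k}$. Hence $\psi(t)\le\kappa\Prob(R>t)$ for all $t$, and the right-hand side equals $-\kappa\psi'(t)$ almost everywhere. It follows that $\psi(t)\le\kappa e^{-t/\kappa}$, and thus $\E(Y-t)^+\le n\kappa e^{-t/\kappa}$.

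For $t_0=\kappa\ln n$, the variable $(Y-t_0)^+$ therefore has mean at most $\kappa$. Its second moment is $2\int_{t_0}^\infty\E(Y-t)^+dt\le2\kappa^2$. Both claims follow, the second by Minkowski's inequality.
\end{proof}

\subsection{Monitor places}

A \emph{layering} is a map $T\colon V\to\{1,\dots,n\}$ with $T_u<T_v$ whenever $u\prec v$. Its layers are $B^i=\{v\mid T_v=i\}$, and we write $A^i=\{v\mid T_v\le i\}$. It defines the supervisor that admits an action once all earlier layers have fired.

This supervisor is nonblocking and needs at most $n-1$ monitor places. Indeed, if $B$ is the last nonempty layer before that of $v$, we add an empty place that receives one mark from each action of $B$ and from which $v$ takes $|B|$ marks.

For $B\subseteq\En(A)$, let $Z^*(A,B)=\max_{X\subseteq B}Z(A\cup X)$. We measure a layering by $U(T)=\sum_{i=1}^nZ^*(A^{i-1},B^i)$.

\begin{lemma}\label{lem:layer}
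In a submodular model, some layering satisfies $U(T)\le2w_{\max}\Jopt$.
\end{lemma}
\begin{proof}
Let $A^0=\emptyset$, let $B^i$ be the pattern of $\Sopt$ at $A^{i-1}$, and let $A^i=A^{i-1}\cup B^i$. These patterns are nonempty until $V$ is reached, so they form a layering. By adding actions one at a time, Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:sumgain}
\sum_{v\in B}g_v(A)\le J(A)-J(A\cup B)\quad\text{for }B\subseteq\En(A).
\end{equation}
Let $A^{i-1}\subseteq A\subseteq A^i$. Then $J(A)\le J(A^{i-1})$ by Eq.~\eqref{eq:sumgain}. The actions of $A^i\setminus A$ have nonnegative gains at $A$, with sum at most $J(A)-J(A^i)$. By Lemma~\ref{lem:sub}, every other $v$ with $g_v(A)>0$ lies in $B^{i+1}$ and has $g_v(A)\le g_v(A^i)$. These gains thus sum to at most $J(A^i)-J(A^{i+1})$. By Eq.~\eqref{eq:bellman},
\[
Z(A)\le w_{\max}\big(J(A^{i-1})-J(A^{i+1})\big).
\]
We maximize over $A$ and sum over $i$.
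\end{proof}

\begin{theorem}\label{thm:layers}
Consider a submodular model with an oracle for $Z$. A randomized algorithm, polynomial in the input size and $\log(1/\varepsilon)$, outputs at most $n-1$ monitor places that have the following property with probability at least $1-\varepsilon$. For every $\kappa\ge1$,
\[
\E N\le10W(1+\ln n)\,\kappa\Jopt
\]
against every $\kappa$-responsive agent, and $N\le10W\kappa\Jopt$ on every run of a $\kappa$-fair agent.
\end{theorem}
\begin{proof}
Draw $s=\lceil200(n\ln3+\ln(1/\varepsilon))\rceil$ independent uniform subsets $X_1,\dots,X_s$ of $V$. For $B\subseteq\En(A)$, let $\tilde Z(A,B)$ be the average of $Z(A\cup(B\cap X_l))$ over $l$. A nonnegative submodular function has, on a uniform random subset, an expected value of at least a quarter of its maximum~\cite{fmv}. By Hoeffding's inequality, $\tilde Z(A,B)<Z^*(A,B)/5$ thus has probability at most $e^{-s/200}$. There are at most $3^n$ pairs $(A,B)$. With probability at least $1-\varepsilon$, the function $\tilde U(T)=\sum_i\tilde Z(A^{i-1},B^i)$ therefore satisfies $U/5\le\tilde U\le U$ on all layerings.

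The layerings form a lattice under componentwise minimum and maximum. Moreover,
\[
A^{i-1}\cup(B^i\cap X_l)=\{v\mid T_v+\mathbf 1[v\notin X_l]\le i\}.
\]
The minimum and maximum of two layerings give the union and intersection of these sets, so $\tilde U$ is submodular. Encode $T$ by the set $\{(v,i)\mid 1\le i\le T_v\}$. The layerings are then the sets that contain every $(v,1)$, contain no $(v,n+1)$, and are closed under the implications $(v,i+1)\Rightarrow(v,i)$ and $(u,i)\Rightarrow(v,i+1)$ for $u\prec v$. A submodular function on such a family can be minimized in polynomial time~\cite{schrijver}. By Lemma~\ref{lem:layer}, a minimizer $T$ of $\tilde U$ has $U(T)\le10w_{\max}\Jopt$.

Suppose that a nonempty layer $B^i$ takes $N_i$ calls, and let $Y_i$ be the largest wait of its actions from the first of these calls. The action that fires last is admitted during all $N_i$ calls. Hence $Y_i\ge N_iw_{\min}/Z^*(A^{i-1},B^i)$. We solve for $N_i$ and sum over $i$. The claims follow from Lemma~\ref{lem:wait} and from $Y_i\le\kappa$, respectively.
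\end{proof}

\section{Synthesis for Arbitrary Weights}\label{sec:synth}

A layer lasts as long as its slowest action, which accounts for the factor $W$. This section removes that factor for pairwise models. We bound $\Jopt$ from below by a linear program, turn its solution into deadlines, and enforce these deadlines by timers. Throughout, we set $V_0=V\cup\{0\}$, $w_0=0$, and
\[
\ell=3+\lceil\log_2n\rceil,\qquad K=32\ell .
\]

\subsection{A linear program}

Assign to call $k$ the duration $1/Z(A_k)$. Let $C_v$ be the time at the end of the call in which $v$ fires, and let $C_0=0$. The total time during which $u$ is done and $v$ is pending is $(C_v-C_u)^+$. By Eq.~\eqref{eq:pair},
\begin{equation}\label{eq:clock}
N=\sum\nolimits_{u,v}h_{uv}(C_v-C_u)^+ .
\end{equation}
We introduce variables $d(u,v)\ge0$, $u,v\in V_0$, for the expectations of these lags. We write
\[
e_a(u,v)=d(a,u)+d(u,v)-d(a,v)
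\]
for the length of the detour through $u$ on the way from $a$ to $v$. Let $L$ be the minimum of $\sum h_{uv}d(u,v)$ subject to
\begin{align}
&d(v,u)=0\quad\text{if $u=0$, $u=v$ or $u\prec v$},\label{eq:lp1}\\
&e_a(u,v)\ge0,\label{eq:lp2}\\
&w_vd(u,v)+w_ud(v,u)\ge1,\label{eq:lp3}\\
&w_ue_a(u,v)+w_vd(u,v)+w_ad(u,a)\ge1.\label{eq:lp4}
\end{align}
Here Eq.~\eqref{eq:lp2}, the triangle inequality, ranges over all $a,u,v\in V_0$. Eq.~\eqref{eq:lp3} ranges over distinct $u,v\in V_0$, and Eq.~\eqref{eq:lp4} over distinct $a\in V_0$ and $u,v\in V$.

\begin{lemma}\label{lem:lp}
The program is feasible, and $L\le\Jopt$.
\end{lemma}
\begin{proof}
Run $\Sopt$ against the stationary agent, and put $d(u,v)=\E(C_v-C_u)^+$. These numbers are finite because $\E N$ is. They satisfy Eqs.~\eqref{eq:lp1} and~\eqref{eq:lp2}, and have objective value $\Jopt$ by Eq.~\eqref{eq:clock}.

Let $\tau$ be $C_u$ or $\max\{C_a,C_u\}$, and let $v\in V$. Then $w_v(C_v-\tau)^+$ is the sum of $w_v/Z(A_k)$ over the calls that start at or after $\tau$ with $v$ pending. Whether call $k$ is such a call is determined by $A_k$. Its term is at least the conditional probability that $v$ fires in it. Hence
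\begin{equation}\label{eq:residual}
w_v\,\E(C_v-\tau)^+\ge\Prob(C_v>\tau).
\end{equation}
Since the times $C_v$, $v\in V_0$, are distinct, this proves Eq.~\eqref{eq:lp3}.

For real $x,y,z$, we have $(y-x)^++(z-y)^+-(z-x)^+\ge(y-\max\{x,z\})^+$. By Eq.~\eqref{eq:residual}, the three terms of Eq.~\eqref{eq:lp4} are thus at least the probabilities of $C_u>\max\{C_a,C_v\}$, of $C_v>C_u$ and of $C_a>C_u$. One of these events always occurs.
\end{proof}

\subsection{From expected lags to deadlines}

Fix an optimal solution $d$. We want the firing of $a$ to give each pending $u$ a deadline of at most $Kd(a,u)$. The difficulty is that the agent decides when an admitted action fires. An early firing of $a$ may then leave $u$ too little time. For actions $u$ that are close to $a$ in $d$, we will show that enough time is left. For the others, we will hold back $a$ until its firing cannot advance their deadlines.

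To this end, we define the \emph{followers} of $a\in V$ by
\[
F(a)=\{u\in V\setminus\{a\}\mid d(a,u)+d(u,a)\le m_a/4\},
\]
and we set $F(0)=V$. The \emph{descendants} of $a$ are its followers, their followers, and so on. An action $u$ is \emph{outside} $v$ if $u\ne v$ and $u\notin F(v)$. For $a\in V$ and $u\in F(a)$, Eq.~\eqref{eq:lp3} gives
\begin{equation}\label{eq:follower}
d(a,u)\ge\tfrac34m_u,\qquad\text{and hence}\qquad m_u\le\tfrac13m_a .
\end{equation}
In particular, no action is its own descendant. By the triangle inequality, a descendant $u$ of $a\in V$ has $d(u,a)\le\frac14m_a(1+\frac13+\frac19+\cdots)$. Thus, for every $a\in V_0$ and every descendant $u$ of $a$,
\begin{equation}\label{eq:desc}
w_ad(u,a)\le\tfrac38 .
\end{equation}

Holding back one action advances the deadlines of others, and this effect propagates. The following walks record how it does so.

\begin{definition}
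Let $a\in V_0$ and $u\in V\setminus\{a\}$. An \emph{$a$-walk to $u$} is either the single step $(a,u)$, or an $a$-walk to some $v\in F(a)$ followed by a $v$-walk to $u$, where $u$ is outside $v$. The \emph{value} of an $a$-walk $(v_0,\dots,v_k)$ is
\[
K\sum_{i=1}^kd(v_{i-1},v_i)-\sum_{i=1}^{k-1}m_{v_i}.
\]
\end{definition}

A walk may repeat actions. By induction on the definition, every interior action of an $a$-walk is a descendant of $a$. Likewise, every interior occurrence of an action $v$ begins a segment that is a $v$-walk to an action outside $v$. The next lemma is the key step of the synthesis.

\begin{lemma}\label{lem:walk}
Every $a$-walk to $u$ has value at least $0$, and at least $m_u$ if $u\in F(a)$.
\end{lemma}
\begin{proof}
Let the walk be $(v_0,\dots,v_k)$, and let $D=\sum_id(v_{i-1},v_i)$. Call the positions $1,\dots,k-1$ \emph{counted}, together with $k$ if $u\in F(a)$. Every counted position holds a descendant of $a$. We must show that the sum of $m_{v_p}$ over the counted positions $p$ is at most $KD$.

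\emph{Step (i): a distance that separates descendants.} Put
\begin{align*}
\rho(x,y)&=d(x,y)+e_a(x,y)\\
&=2d(x,y)+d(a,x)-d(a,y).
\end{align*}
Then $\rho\ge d$, and $\rho$ satisfies the triangle inequality. By telescoping, the $\rho$-lengths of the steps of the walk sum to at most $2D$. For distinct descendants $x,y$ of $a$, Eqs.~\eqref{eq:lp3}, \eqref{eq:lp4} and~\eqref{eq:desc} give
\begin{equation}\label{eq:sep}
\rho(a,x)\ge\tfrac58m_x,\qquad\rho(x,y)\ge\tfrac58\min\{m_x,m_y\}.
\end{equation}

\emph{Step (ii): one scale.} Fix $j\in\mathbb Z$. Let $p_1<p_2<\cdots$ be the counted positions $p$ with $2^j\le m_{v_p}<2^{j+1}$, and let $p_0=0$. We claim that the segment from $p_{i-1}$ to $p_i$ contains a set of at most $2n$ steps of total $\rho$-length at least $2^j/4$.

By deleting loops, any segment from $x$ to $y$ yields at most $n$ steps of total $\rho$-length at least $\rho(x,y)$. If the positions $p_{i-1}$ and $p_i$ hold different elements of $V_0$, as they do for $i=1$, the claim thus follows from Eq.~\eqref{eq:sep}. Suppose that both hold the same action $v$. Then $p_{i-1}$ is interior and begins a $v$-walk to some $y$ outside $v$. This $v$-walk does not revisit $v$, so it ends before $p_i$. We delete loops separately from the segment from $v$ to $y$ and from the segment from $y$ back to $v$. At most $2n$ steps remain, of total $\rho$-length at least $d(v,y)+d(y,v)>m_v/4$. This proves the claim.

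Let $\varphi_j(t)=\min\{t,2^j/8\}$ if $t\ge2^j/(16n)$, and $\varphi_j(t)=0$ otherwise. Among the steps in the claim, those shorter than $2^j/(16n)$ have total length at most $2^j/8$. The others have total length at least $2^j/8$. Hence the sum of $\varphi_j(\rho)$ over the steps of the segment is at least $2^j/8>m_{v_{p_i}}/16$. Since the segments share no step,
\begin{equation}\label{eq:scale}
\sum_{i\ge1}m_{v_{p_i}}\le16\sum_{s=1}^k\varphi_j\big(\rho(v_{s-1},v_s)\big).
\end{equation}

\emph{Step (iii): all scales.} Fix $t>0$. The indices $j$ with $2^j\le8t$ contribute at most $2t$ to $\sum_j\varphi_j(t)$. At most $1+\lceil\log_2n\rceil$ indices satisfy $8t<2^j\le16nt$, and each contributes $t$. Larger indices contribute nothing. Thus $\sum_j\varphi_j(t)\le\ell t$, which also holds for $t=0$. Summing Eq.~\eqref{eq:scale} over $j$ gives the bound $16\ell\cdot2D=KD$.
\end{proof}

Let the \emph{deadline} $\delta(a,u)$ be the infimum of the values of the $a$-walks to $u$.

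\begin{lemma}\label{lem:delta}
The deadlines can be computed in polynomial time. For $a\in V_0$ and $u\in V\setminus\{a\}$, they satisfy
\begin{enumerate}
\item[(a)] $0\le\delta(a,u)\le Kd(a,u)$;
\item[(b)] $\delta(a,u)\ge m_u$ if $u\in F(a)$;
\item[(c)] $\delta(a,u)+m_v\le\delta(a,v)+\delta(v,u)$ if $v\in F(a)$ and $u$ is outside $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the one-step walk and Lemma~\ref{lem:walk}. Part (c) follows by concatenating walks.

To compute $\delta$, we process the actions $a$ in order of increasing $m_a$, and $0$ last. By Eq.~\eqref{eq:follower}, the followers of $a$ are processed before $a$. Form a graph with an arc $(a,u)$ of length $Kd(a,u)$ for each $u\in V\setminus\{a\}$. Add an arc $(v,u)$ of length $\delta(v,u)-m_v$ for each $v\in F(a)$ and each $u\ne a$ outside $v$. By the definition of walks, $\delta(a,\cdot)$ is the distance from $a$ in this graph. The graph has no negative cycle by (a), so the Bellman--Ford algorithm applies. The deadlines are bounded by (a) and are integer combinations of the entries of $d$ and $m$. They thus have polynomial bit length.
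\end{proof}

\subsection{The countdown supervisor}

The supervisor has a parameter $\lambda\ge1$. It keeps a timer $r_v$ for each pending action, initially $\delta(0,v)$, and an integer \emph{level} $q$, initially $0$. A higher level slows all timers down, which protects the deadlines when the agent is late. A call at the marking $A$ is handled as follows.
\begin{enumerate}
\item Raise $q$ as little as necessary, possibly not at all, so that every pending $v$ satisfies
\begin{equation}\label{eq:test}
r_v-\frac1{\lambda4^qZ(A)}>2^{-q-1}m_v .
\end{equation}
Subtract $1/(\lambda4^qZ(A))$ from all timers.
\item If $r_v>m_v$ for every pending $v$, subtract $\min_v(r_v-m_v)$ from all timers. Use the pattern $\{v\notin A\mid r_v\le m_v\}$.
\item If an action $a$ fires, replace $r_u$ by $\min\{r_u,\delta(a,u)\}$ for every $u$ that is still pending.
\end{enumerate}

\begin{lemma}\label{lem:inv}
The timers stay positive, so Step~1 is always possible. Steps~2 and~3 never change a timer $r_v$ to a value below $m_v$. The pattern is a nonempty subset of $\En(A)$, and an admitted action stays admitted until it fires.
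\end{lemma}
\begin{proof}
We show by induction that the timers are positive and that
\begin{equation}\label{eq:inv}
r_u+m_v\le r_v+\delta(v,u)
\end{equation}
for all pending $u,v$ with $u$ outside $v$. Initially, this is Lemma~\ref{lem:delta}(b) and (c) with $a=0$. If the timers are positive, Eq.~\eqref{eq:test} holds for all large $q$. Steps~1 and~2 preserve positivity and all differences of timers, and a subtraction in Step~2 leaves every $r_v\ge m_v$.

Suppose that $a$ fires, so that $r_a\le m_a$. For $u$ outside $a$, Eq.~\eqref{eq:inv} gives $r_u\le\delta(a,u)$, and Step~3 leaves $r_u$ unchanged. A timer $r_v$ that changes therefore has $v\in F(a)$, and its new value is $\delta(a,v)\ge m_v$. For such a $v$, Eq.~\eqref{eq:inv} follows from Lemma~\ref{lem:delta}(c), since the new $r_u$ is at most $\delta(a,u)$. If $r_v$ does not change, Eq.~\eqref{eq:inv} persists because $r_u$ does not increase. This completes the induction.

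Now let $u\prec v$ both be pending. Then $d(v,u)=0$, so $u$ is outside $v$ by Eq.~\eqref{eq:follower}, and $\delta(v,u)=0$. Hence
\begin{equation}\label{eq:prec}
r_u\le r_v-m_v .
\end{equation}
As $r_u>0$, the action $v$ is not in the pattern. Finally, Step~2 makes the pattern nonempty, and timers never increase.
\end{proof}

In particular, the supervisor is nonblocking. Let $j_v$ be the first call at which $v$ is admitted, and let $Y=\max_vR_{v,j_v}$. The next bound makes no assumption on the agent.

\begin{lemma}\label{lem:run}
Every finished run of the countdown supervisor satisfies
\[
N\le KL\,\max\{\lambda,\ 16(Y+1)^2/\lambda\}.
\]
\end{lemma}
\begin{proof}
Let $Q$ be the final level. Let $\theta_k$ be the amount subtracted from each timer in Steps~1 and~2 of call $k$. Let $\tilde C_v$ be the sum of the $\theta_k$ up to the firing of $v$, and let $\tilde C_0=0$. If $v$ is still pending after $u$ fires, then $r_v\le\delta(u,v)$ at that moment. The same holds at the start for $u=0$. Since $r_v$ stays positive, $\tilde C_v-\tilde C_u\le Kd(u,v)$. As in Eq.~\eqref{eq:clock},
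\[
\frac N{\lambda4^Q}\le\sum_kZ(A_k)\theta_k=\sum_{u,v}h_{uv}(\tilde C_v-\tilde C_u)^+\le KL .
\]
It remains to show that $2^Q\le4(Y+1)/\lambda$ if $Q\ge1$.

Put $q=Q-1$, and consider the call $k$ at which the level becomes $Q$. Some pending $v$ then violates Eq.~\eqref{eq:test} at level $q$. By Eq.~\eqref{eq:prec}, so does every pending predecessor of $v$. We may thus take $v\in\En(A_k)$, which gives $1/Z(A_k)\le m_v$.

The timer $r_v$ starts at or above $m_v$. Steps~2 and~3 do not take it below $m_v$, and Step~1 at levels below $q$ leaves it above $2^{-q}m_v$. Before call $k$, any descent below $2^{-q}m_v$ was therefore made by Step~1 at level $q$, in calls at which $v$ was admitted. The values $1/Z(A_i)$ of these calls sum to at most $m_vY$. At the start of call $k$, we thus have $r_v\ge2^{-q}m_v-m_vY/(\lambda4^q)$. The violation of Eq.~\eqref{eq:test} now gives
\[
2^{-q-1}\le(Y+1)/(\lambda4^q),
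\]
which is the required inequality.
\end{proof}

\begin{theorem}[synthesis for arbitrary weights]\label{thm:main}
For every block with a pairwise model, the countdown supervisor can be synthesized in deterministic polynomial time. It is safe and nonblocking, and it uses amortized $O(n)$ arithmetic operations per call. Let $\kappa\ge1$ be rational. With $\lambda=4\kappa\ell$,
\[
\E N\le256\,\ell^2\kappa L\le256\,(3+\lceil\log_2n\rceil)^2\,\kappa\Jopt
\]
against every $\kappa$-responsive agent. With $\lambda=5\kappa$, every run of a $\kappa$-fair agent has $N\le160\,\ell\,\kappa\Jopt$.
\end{theorem}
\begin{proof}
Synthesis consists of a linear program with $O(n^2)$ variables and $O(n^3)$ constraints, followed by the computation in Lemma~\ref{lem:delta}. Each call and each increase of the level takes $O(n)$ operations. Since $Y\le N$, the proof of Lemma~\ref{lem:run} bounds the number of increases by $2+\log_2(N+1)$.

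By Lemma~\ref{lem:inv}, the run of a responsive agent finishes almost surely. The calls $j_v$ are stopping times, so Lemma~\ref{lem:wait} gives $\E(Y+1)^2\le(\kappa(2+\ln n)+1)^2\le\kappa^2\ell^2$. For $\lambda=4\kappa\ell$, Lemma~\ref{lem:run} then yields
\[
\E N\le KL\,(\lambda+16\kappa^2\ell^2/\lambda)=256\,\ell^2\kappa L .
\]
For a $\kappa$-fair agent and $\lambda=5\kappa$, we have $4(Y+1)/\lambda<2$. By the proof of Lemma~\ref{lem:run}, the level then stays $0$ and $N\le\lambda KL$. In both cases, $L\le\Jopt$ by Lemma~\ref{lem:lp}.
\end{proof}

With $\kappa=1$, Theorem~\ref{thm:main} covers the stationary agent of~\cite{gu}. Unlike $\Sopt$, the countdown supervisor has memory. The comparison is nevertheless fair, since the lower bound in Theorem~\ref{thm:minimax} allows memory.

\subsection{Two consequences and a limit}

We first place blocks inside the general loop of~\cite{gu}, with $c_a=1$ and under Assumption~B of that paper. Suppose that its set $K^\uparrow$ of safe and coreachable markings consists of an explicitly listed \emph{skeleton} and the interiors of blocks with pairwise models. The skeleton contains the initial and terminal markings, and may have choices, cycles and uncontrollable transitions. Each block leads from a nonterminal entry marking of the skeleton to an exit marking of the skeleton, and is entered only at its entry. From the entry until the exit, only the transitions of the block are enabled.

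\begin{corollary}\label{cor:compose}
For such a net, let $n$ be the size of the largest block. A safe nonblocking supervisor, whose expected cost in the stationary loop is at most $256\ell^2$ times the optimum, can be computed in time polynomial in the descriptions of the skeleton and the blocks.
\end{corollary}
\begin{proof}
Let $\alpha=256\ell^2$. For a block $B$, let $J_B$ and $L_B$ be its optimal cost and the value of its linear program, and put $c_B=\alpha L_B$. By Theorem~\ref{thm:main}, the countdown supervisor crosses $B$ at expected cost at most $c_B$, and $1\le J_B\le c_B\le\alpha J_B$.

Replace each block by one transition that is proposed with probability $1/c_B$, and hence has expected cost $c_B$. By Theorem~2 and Remark~7 of~\cite{gu}, an optimal nonblocking supervisor of this reduced loop can be computed in polynomial time. Use it on the skeleton, and start a fresh countdown at every entry. The resulting supervisor stays in $K^\uparrow$. Its sequence of skeleton markings has the same law as in the reduced loop. Hence it is nonblocking and costs at most the optimum of the reduced loop. With the costs $J_B$ in place of $c_B$, this optimum would be that of the original loop. Passing from $J_B$ to $c_B$ multiplies the cost of every supervisor by at most $\alpha$.
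\end{proof}

The construction also applies outside the replanning loop, where no lower bound on $Z$ is needed.

\begin{corollary}\label{cor:pert}
Consider $n$ tasks with precedence constraints, no resource constraints, and independent exponential durations of means $m_v$. A policy chooses start times from what it has observed. It pays $\sum h_{uv}(C_v-C_u)^+$, where $C_v$ is the completion time of $v$, $C_0=0$ and $h_{uv}\ge0$. One can compute in polynomial time a nonpreemptive policy whose expected cost is at most $256\ell^2$ times that of any policy with finite expected completion times.
\end{corollary}
\begin{proof}
By memorylessness, every such policy satisfies Eq.~\eqref{eq:residual}, and its completion times are almost surely distinct. Hence its expected cost is at least $L$, as in Lemma~\ref{lem:lp}.

Let the timers fall continuously at speed $1/(\lambda4^q)$, with $\lambda=4\ell$. Raise $q$ by one when some $r_v$ reaches $2^{-q-1}m_v$. Start $v$ as soon as $r_v\le m_v$, and apply Step~3 at each completion. The induction of Lemma~\ref{lem:inv} is unchanged, so the precedence constraints are met and $C_v-C_u\le\lambda4^QKd(u,v)$.

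Let $Y$ be the largest ratio of a duration to its mean. Level $q$ is left only after the timer of a running task $v$ has fallen by $2^{-q-1}m_v$ at that level, which requires $Y\ge\lambda2^{q-1}$. The cost is thus at most $KL\max\{\lambda,16Y^2/\lambda\}$. Since $\E(Y-t)^+\le ne^{-t}$, the proof of Lemma~\ref{lem:wait} gives $\E Y^2\le\ell^2$, and the claim follows.
\end{proof}

Finally, we show that the assumptions on $Z$ cannot simply be dropped, even for a plain fork with equal weights.

\begin{proposition}\label{prop:hard}
Fix an integer $c\ge1$. Consider blocks without precedence constraints and with unit weights, where $Z(A)$, $A\ne V$, is a sum of nonnegative terms that each depend on at most three actions. Approximating $\Jopt$ within $n^c$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no supervisor with polynomial synthesis time and polynomial time per call achieves this factor on all these blocks.
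\end{proposition}
\begin{proof}
In the NP-complete betweenness problem~\cite{opatrny}, we are given triples $(x,y,z)$ of distinct elements of $V$. We ask for a total order that places each $y$ between its $x$ and $z$. Say that $A$ \emph{violates} a triple if $A\cap\{x,y,z\}$ is $\{y\}$ or $\{x,z\}$. An order is a solution if and only if none of its prefixes violates a triple. For $A\ne V$, let $Z(A)$ be $n$ plus $4n^{c+3}$ times the number of violated triples.

If a solution exists, enforcing it costs $n^2$ calls in expectation. On the other hand, leaving a violating marking takes at least $4n^{c+2}$ calls in expectation. If no solution exists, every finished run visits such a marking. This proves the first claim.

On a solvable instance, a supervisor with factor $n^c$ has $\E N\le n^{c+2}$. It thus visits a violating marking with probability at most $1/4$, and exceeds $4n^{c+2}$ calls with probability at most $1/4$. Simulating it for that many calls finds a solution with probability at least $1/2$.
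\end{proof}

\section{Example: Releasing Many Services}\label{sec:example}

This section relates the model to the release agent of~\cite{gu} and then enlarges that agent in two ways. For a state-feedback supervisor and the stationary agent, the clock of Eq.~\eqref{eq:clock} spends an expected time $1/\sum_{v\in\gamma}w_v$ at a marking with pattern $\gamma$. The next action is drawn from $\gamma$ in proportion to its weight. Expected costs can thus be computed as if admitted actions took independent exponential times. We write $\eta_k=1+\frac12+\dots+\frac1k$.

\subsection{One service}

Leaving aside its freeze events, the fork of~\cite{gu} is a block with a test $t$ and a scan $s$. Let $p$ be the probability of a premature request after the test. The proposer used there has $w_t=w_s=0.425$, $h_{0t}=h_{0s}=\frac12$, $h_{st}=0$ and $h_{ts}=0.425/(1-p)-\frac12$. It is pairwise for all $p\in[0.15,1)$, i.e., whenever refusals are at least as likely after the test as they are elsewhere in the fork.

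\subsection{Many services}

Take $k$ services with tests $t_i$ and scans $s_i$, all preceding a release $z$. Let all weights be $1$, and let the nonzero coefficients be $h_{0z}=h_{t_is_i}=b$, where $b=2k$. Under $\SK$, we have $\E C_z=\eta_{2k}+1$ and $\E(C_{s_i}-C_{t_i})^+=\frac12$. The expected cost is thus $b(\eta_{2k}+1+k/2)$. A supervisor that fixes a total order costs at least $b(2k+1)$. In contrast, the layering into scans, tests and release costs $b(2\eta_k+1)$. Hence both admitting everything and fixing a total order lose a factor $\Omega(n/\log n)$.

\subsection{Unequal weights}

Now let each service have a build $a_i$ of weight $1$, followed by a registration $x_i$ of weight $k^2$. All of them precede a release $z$ of weight $1$. With $b=k^3$, let the nonzero coefficients be $h_{0z}=b$ and $h_{a_ix_i}=bk$. Under $\SK$, we have $\E C_z\le\eta_k+2$ and $\E(C_{x_i}-C_{a_i})=1/k^2$. Thus $\Jopt\le b(\eta_k+3)$.

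Consider any layering. If the builds lie in $k$ different layers, then $\E C_z\ge k$. If two builds share a layer, the registration of the earlier one must wait for the later one, which takes an expected time of at least $1$. In both cases, the expected cost is at least $bk$. Every layering therefore loses a factor $\Omega(n/\log n)$, while Theorem~\ref{thm:main} still gives $O(\log^2n)$.

\section{Conclusion}\label{sec:concl}

For conflict-free blocks of controllable actions with pairwise softmax proposers, we have synthesized in polynomial time a supervisor whose expected number of inference calls is within $O(\log^2n)$ of the optimum. For submodular proposers, at most $n-1$ monitor places achieve $O(W\log n)$. In both cases, the bound extends to responsive agents that adapt and see the pattern, for which the threshold supervisor is minimax optimal. We do not know whether a constant factor is attainable, or whether polynomially many monitor places can replace the timers for arbitrary weights. Shared resources and uncontrollable outcomes inside a block also remain open.

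\end{document}
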